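# Undecidability of well-definedness and limiting behavior of HALS algorithm for nonnegative matrix factorization

Claude

*Autonomous unpublished manuscript*

**Abstract**
The Hierarchical Alternating Least Squares (HALS) algorithm is a standard method for Nonnegative Matrix Factorization (NMF). Its original update rule breaks down when a column of a factor matrix vanishes, and the classical convergence theorem assumes that this never happens. We prove that this assumption is undecidable, even for one fixed rational data matrix and initial points on one line segment. Repairing the update rule does not make the outcome predictable. For both the original rule and the globally convergent rule of Sano, Migita and Takahashi, no algorithm can approximate the limiting objective value within any constant factor, even on inputs for which no column vanishes. Consequently, there is no computable rate of convergence, and every computable stopping condition that always terminates stops far above the limiting value on some inputs. The proofs show that the HALS algorithm can simulate any counter machine exactly and for unlimited time.

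**Keywords** Nonnegative matrix factorization · Hierarchical alternating least squares algorithm · Undecidability · Stopping condition

## 1 Introduction

Nonnegative Matrix Factorization (NMF) represents nonnegative data as additive combinations of a few nonnegative parts [7, 10]. For an $M\times N$ nonnegative matrix $X$ and an inner dimension $K$, its usual formulation is

$$
\text{minimize } f(W,H)=\tfrac12\|X-WH^{\mathrm T}\|_{\mathrm F}^2\quad\text{subject to } W\in\mathbb R_+^{M\times K},\ H\in\mathbb R_+^{N\times K}. \tag{1}
$$

This problem is NP-hard [19], already for $K=2$ [18]. Practical methods therefore perform local descent. Among the most popular is the Hierarchical Alternating Least Squares (HALS) algorithm [4, 8], which minimizes $f$ exactly over one column at a time.

The HALS formulas divide by squared column norms. Kim et al. [9] showed that limit points are stationary provided that no column becomes zero, and assumptions of this kind are still in use [13]. Other authors modified the update rule [4, 7, 14, 20]. In particular, Sano, Migita and Takahashi [14] gave a rule that is always well defined, allows zero entries, and is globally convergent in the sense of Zangwill [21]. They also gave two stopping conditions that are met after finitely many iterations.

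This leaves two basic questions. On which inputs is the original rule well defined? And, for a rule that is known to converge, can one tell when the objective value has come close to its limit?

In this paper, we prove that neither question has an algorithmic answer. For one fixed matrix $X$, it is undecidable whether the original rule breaks down from a given rational initial point. For every $\gamma>1$, there is a fixed $X$ for which it is undecidable whether the objective value tends to at most $F$ or stays at least $\gamma F$, where $F$ is a known constant. The second result holds for the original rule and for the rule of [14], whatever its parameters. By contrast, the global minimum of (1) is computable by quantifier elimination [17].

Earlier hardness results for optimization methods include the PSPACE-hardness of predicting the simplex method [6] and online gradient descent [2], and the CLS-completeness of finding a stationary point of a quadratic program [5]. These concern decidable problems. Undecidability is classical for recurrent neural networks with arbitrary weights [1, 15], and our Lemma 1 is a version of that fact. Descent methods are closer to networks with symmetric weights, which dissipate an energy. Such networks can simulate asymmetric ones with the help of a clock and decreasing signal strengths. This is known for a bounded number of steps [12], and for unlimited time when an external oscillator is supplied [16]. We borrow these two ideas.

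Our proof has two new ingredients. First, cyclic coordinate descent on a strictly convex quadratic function can sustain its own clock forever and compute without error. Second, the cosets of a finite group yield a nonnegative matrix on which the nonlinear HALS iteration reproduces this coordinate descent exactly.

Section 2 fixes notation, and Sect. 3 reviews the two update rules. Section 4 states and proves the main results. Section 5 treats stopping conditions, Sect. 6 discusses variants of the algorithm, and Sect. 7 concludes.

## 2 Notations and definitions

We write $\mathbb Z_+$, $\mathbb Q_+$ and $\mathbb R_+$ for the nonnegative integers, rationals and reals, and $\mathbb Z_n$ for the cyclic group of order $n$. Inequalities and the operations $[x]_+=\max\{x,0\}$ and $\operatorname{sat}(x)=\min\{[x]_+,1\}$ act entrywise. The Euclidean norm is $\|\cdot\|$. The indicator function of a set $S$ is $1_S$, and $(a\otimes 1_S)(m,r)=a(m)1_S(r)$. For subsets of an abelian group, $S-T=\{s-t: s\in S,\ t\in T\}$.

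The $k$-th columns of $W$ and $H$ are $w_k$ and $h_k$. We call $w_kh_k^{\mathrm T}$ the $k$-th *term*. A *stationary point* is a point satisfying the Karush–Kuhn–Tucker (KKT) conditions of (1). All iterations are performed in exact arithmetic.

**Definition 1** (Counter machine) A counter machine has finitely many counters with values in $\mathbb Z_+$ and finitely many instructions of the following kinds.

1. Increase a counter by one and go to a specified instruction.
2. If a counter is zero, go to one specified instruction. Otherwise decrease it by one and go to another.
3. Halt.

An instruction of the first kind has one *transition*, and one of the second kind has two. On input $\nu\in\mathbb Z_+$, the first counter starts at $\nu$ and the others at zero.

Every recursively enumerable set $\mathcal A\subseteq\mathbb Z_+$ is the set of inputs on which some counter machine halts, and some of these sets are undecidable [11]. This is the only external result needed for Theorems 3–5.

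## 3 HALS algorithm

One iteration, or *sweep*, updates the columns in the order $w_1,h_1,w_2,h_2,\dots,w_K,h_K$, as in [14, Algorithm 1]. Let $R_k=X-\sum_{l\ne k}w_lh_l^{\mathrm T}$. The *original rule* is

$$
w_k\leftarrow\frac{[R_kh_k]_+}{\|h_k\|^2},\qquad h_k\leftarrow\frac{[R_k^{\mathrm T}w_k]_+}{\|w_k\|^2}. \tag{2}
$$

We say that it *breaks down* if some column becomes zero.

**Theorem 1** (Kim et al. [9]) *If the original rule does not break down, all limit points of its iterates are stationary.*

The *normalized rule* of [14] has a parameter $\delta>0$ and nonnegative unit restart vectors $u_k$. It is

$$
w_k\leftarrow\frac{[R_kh_k+\delta w_k]_+}{\|h_k\|^2+\delta},\qquad
w_k\leftarrow\begin{cases}w_k/\|w_k\|,&w_k\ne0,\\ u_k,&w_k=0,\end{cases}\qquad
h_k\leftarrow[R_k^{\mathrm T}w_k]_+. \tag{3}
$$

**Theorem 2** (Sano et al. [14]) *From any feasible initial point, the iterates of the normalized rule have a limit point, and all their limit points are stationary.*

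We set $\delta=0$ when discussing (2). The two rules then share one description. As long as $[R_kh_k+\delta w_k]_+\neq0$, the new $w_k$ is a positive multiple of this vector, and the new $h_k$ is $[R_k^{\mathrm T}w_k]_+/\|w_k\|^2$.

Under either rule, the objective value $f^{(t)}$ after $t$ sweeps is nonincreasing. Its limit is denoted by $f^{(\infty)}$.

## 4 Undecidability of HALS algorithm

### 4.1 Main results

An *instance family* consists of a matrix $X\in\mathbb Q_+^{M\times N}$, an integer $K$, and rational matrices $W^{(0)},H',H''$ such that every point

$$
(W^{(0)},\ H'+2^{-\nu}H''),\qquad \nu\in\mathbb Z_+,
$$

is feasible and has no zero column. *Run $\nu$* is the iteration started at this point.

**Theorem 3** *For every recursively enumerable set $\mathcal A$, there is an instance family such that run $\nu$ of the original rule breaks down if and only if $\nu\in\mathcal A$. For $\nu\notin\mathcal A$, the norms of all terms stay above a positive constant.*

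Thus the hypothesis of Theorem 1 is undecidable. A breakdown can be detected by running (2) in rational arithmetic, so the breakdown problem is equivalent to the halting problem.

**Theorem 4** *For every recursively enumerable set $\mathcal A$ and every $\gamma>1$, there are an instance family and a rational $F>0$ such that the following statements hold for the original rule, and for the normalized rule with any $\delta$ and any restart vectors.*

1. *No column becomes zero in any run.*
2. *If $\nu\in\mathcal A$ then $f^{(\infty)}\le F$. If $\nu\notin\mathcal A$ then $f^{(\infty)}\ge\gamma F$.*
3. *A fixed entry of $w_1/\|w_1\|$ has a positive lower limit if $\nu\in\mathcal A$, and is always zero if $\nu\notin\mathcal A$.*

Hence neither the limiting error nor the limiting zero pattern can be computed.

In Sect. 4.2 we simulate a counter machine by coordinate descent, using signals that decay geometrically. In Sect. 4.3 we embed this iteration into the HALS algorithm and add a large block of $X$ that is initially left unfitted. In Sect. 4.4 we show that the halting signal, however small, causes this block to be fitted.

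### 4.2 Simulation of counter machines by coordinate descent

Fix a counter machine that halts exactly on $\mathcal A$. We first express it as an iteration in which all interactions have the same sign.

**Lemma 1** *There are $C\in\mathbb Q_+^{d\times d}$, $\beta\in\mathbb Q_+^d$ and $v',v''\in\mathbb Q^d$ such that $v^{(0)}=v'+2^{-\nu}v''\in[0,1]^d$ for all $\nu$, and the sequence*

$$
v^{(t+1)}=[\beta-Cv^{(t)}]_+ \tag{4}
$$

*has the following property. If $\nu\notin\mathcal A$ then $v_1^{(t)}=0$ for all $t$. If $\nu\in\mathcal A$ then $v_1^{(t)}=1$ for all large $t$.*

**Proof** Following the approach of [15], we begin with an iteration $x\leftarrow\operatorname{sat}(y(x))$, where $y$ is affine. A counter value $n$ is encoded as $2^{-n}$.

The coordinates of $x$ are $o,e_q,e_\tau,c_j,c_{\tau j}$, where $q$ ranges over instructions, $\tau$ over transitions and $j$ over counters. Put $\bar c_j=\sum_\tau c_{\tau j}$. Let $\lambda_{\tau j}$ be $1/2$, $2$ or $1$ according as $\tau$ increases, decreases or preserves counter $j$. For a transition $\tau$ leaving $q$, use the update

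$$
e_\tau\leftarrow\begin{cases}
\operatorname{sat}(e_q),&\tau\text{ is an increment},\\
\operatorname{sat}(e_q+2\bar c_j-2),&\tau\text{ is the zero branch for counter }j,\\
\operatorname{sat}(2e_q-2\bar c_j),&\tau\text{ is the nonzero branch for counter }j.
\end{cases}
$$

The remaining updates, performed simultaneously, are

$$
\begin{aligned}
c_j&\leftarrow\operatorname{sat}(\bar c_j),&
e_q&\leftarrow\operatorname{sat}\Big(\sum_{\tau\text{ entering }q}e_\tau\Big),\\
c_{\tau j}&\leftarrow\operatorname{sat}(\lambda_{\tau j}c_j+2e_\tau-2),&
o&\leftarrow\operatorname{sat}\Big(o+\sum_{q\text{ halting}}e_q\Big).
\end{aligned}
$$

Initially, $e_q=1$ for the first instruction, the coordinates $c_{\tau j}$ for one fixed $\tau$ encode the counters, and all other coordinates are zero.

At even times, $(e_q,\bar c_j)$ encodes the current configuration. One step later, $e_\tau$ is the indicator of the transition to be taken and $c_j$ holds the encoded counters. The following step produces the next configuration. Thus $o$ is zero until the machine halts and is one thereafter.

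To obtain the form (4), use four vectors $(x,\bar x,\xi,\bar\xi)$, where $\bar x=1-x$, and the simultaneous updates

$$
\xi\leftarrow[y(x)]_+,\quad \bar\xi\leftarrow[1-y(x)]_+,\quad x\leftarrow[1-\bar\xi]_+,\quad \bar x\leftarrow[1-\xi]_+.
$$

Start from $(x^{(0)},1-x^{(0)},x^{(0)},1-x^{(0)})$. Since $[1-[1-y]_+]_+=\operatorname{sat}(y)$ and $[1-[y]_+]_+=1-\operatorname{sat}(y)$, the relation $\bar x=1-x$ is preserved. The vector $x$ follows the previous iteration, with each state repeated twice.

In the formulas for $\xi$ and $\bar\xi$, replace every $x_i$ that has a positive coefficient by $1-\bar x_i$. All coefficients are then nonpositive. A negative constant term may be replaced by zero, since the output is zero in either case. Listing $o$ first completes the proof. □

Let $\Gamma$ be symmetric positive definite with unit diagonal. Cyclic coordinate descent for $\frac12z^{\mathrm T}\Gamma z-b^{\mathrm T}z$ over $z\ge0$ is

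$$
z_i\leftarrow\Big[b_i-\sum_{j\ne i}\Gamma_{ij}z_j\Big]_+,\qquad i=1,2,\dots. \tag{5}
$$

Because $\Gamma$ is symmetric, every variable acts back on the variables from which it is computed. The next lemma removes the effect of this feedback exactly.

**Lemma 2** *There is a symmetric nonnegative rational matrix $J$ with zero diagonal such that, for every sufficiently small rational $\varepsilon>0$, the following holds with $\Gamma=I+\varepsilon^2J$. There are a rational $b$ with $0\le b\le2$ and a rational initial vector $0\le z^{(0)}\le1$, affine in $2^{-\nu}$ and with $z_1^{(0)}=0$, such that $z_1$ becomes positive under (5) if and only if $\nu\in\mathcal A$.*

**Proof** Add two coordinates to (4), called the *reference* and the *guard*. Each has initial value one, entry one in $\beta$, and a zero row and column in $C$. Let $d$ now denote the enlarged dimension, and put $\mu=\sum_i\max\{\beta_i,1\}^2$.

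For each $n\in\mathbb Z_9$, introduce a *layer* $L_n$ of $d$ variables and one *relay* variable $\ell_n$. The entries of $J$ are zero except for the following symmetric couplings.

- Coordinate $j$ of $L_n$ and coordinate $i$ of $L_{n+2}$ have weight $C_{ij}$.
- The relay $\ell_n$ and the reference of $L_{n-2}$ have weight $1$.
- The relay $\ell_n$ and coordinate $i$ of $L_{n+2}$ have weight $\beta_i$.
- The guard of $L_n$ and each coordinate of $L_{n-1}$ and $L_{n-4}$ have weight $1$.

Divide the variables into three classes according to $n\bmod3$. No two variables of one class are coupled. Order the classes as $2,0,1$, and let $z_1$ be the first coordinate of $L_2$. Then (5) is a sequence of *steps* $n=2,3,\dots$, where step $n$ updates class $n\bmod 3$ simultaneously.

Let $z^*$ be one on the relays and zero on the layers, and put $b=\Gamma z^*$. Take $\varepsilon\le1/(4\mu^2)$ so small that the row sums of $\varepsilon^2J$ are at most one. Then $0\le b\le2$. In terms of $s=z-z^*$, a layer variable is replaced by $[-\varepsilon^2(Js)_i]_+$. A relay is replaced by $-\varepsilon^2(Js)_i$, provided that this is at least $-1$.

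Divide the values of $s$ written at step $n$ by $\varepsilon^n$, and extend them by zero to a vector $s^{[n]}$. Before truncation, the scaled values computed at step $n$ are the entries, in class $n\bmod 3$, of

$$
-Js^{[n-2]}-\varepsilon Js^{[n-1]}. \tag{6}
$$

We claim that $s^{[n]}$ has the following form.

- (a) The layer $L_n$ equals $v^{(\lfloor n/2\rfloor)}$, except that its guard lies in $[1/2,1]$.
- (b) $L_{n-3}=L_{n-6}=0$.
- (c) $\ell_n=-1$, $\ell_{n-3}\in[-\varepsilon\mu,0]$ and $\ell_{n-6}=0$.

For $n=0,1$, define $s^{[n]}$ by $L_n=v^{(0)}$, $\ell_n=-1$, and zero elsewhere. Take $z^{(0)}=z^*+s^{[0]}+\varepsilon s^{[1]}$. Now assume the claim for $n-2$ and $n-1$. The only nonzero sources in (6) are

$$
L_{n-2},\ \ell_{n-2},\ \ell_{n-5}\quad\text{with factor }1,\qquad
L_{n-1},\ \ell_{n-1},\ \ell_{n-4}\quad\text{with factor }\varepsilon.
$$

Among these, $\ell_n$ is coupled only to the reference of $L_{n-2}$, so it receives $-1$. The relay $\ell_{n-3}$ receives $-\varepsilon\beta^{\mathrm T}L_{n-1}\in[-\varepsilon\mu,0]$, and $\ell_{n-6}$ receives zero. No relay is truncated. This proves (c).

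The layer $L_n$ receives $\beta$ from $\ell_{n-2}$ and $-CL_{n-2}$ from $L_{n-2}$. Its only further input goes to its guard, comes from $L_{n-1}$, and lies in $[-\varepsilon\mu,0]$. Since the guard column of $C$ is zero, (a) follows.

Every coordinate of $L_{n-3}$ and $L_{n-6}$ receives at most $-1/2$ from the guard of $L_{n-2}$. Positive inputs come only from relays. For $L_{n-3}$, those from $\ell_{n-5}$ and $\ell_{n-1}$ total at most $\varepsilon\mu^2+\varepsilon\le1/2$. For $L_{n-6}$, the input from $\ell_{n-4}$ is at most $\varepsilon^2\mu\le1/2$. This proves (b).

The assertion about $z_1$ now follows from (a), (b) and Lemma 1. □

We append one more variable, with index $p$, which will be used to cause a breakdown. Set $J_{1p}=J_{p1}=1$, all other new entries of $J$ to zero, and $b_p=z_p^{(0)}=0$. This variable stays zero under (5) and does not affect the others. From now on, $J$ and $\Gamma=I+\varepsilon^2J$ are $p\times p$.

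### 4.3 Embedding into NMF

We first realize $\Gamma$ as the intersection matrix of a family of cosets.

**Lemma 3** *There are arbitrarily small rational $\varepsilon>0$ for which one can find a finite abelian group $G^0$, subgroups $G_i^0$ of equal order, and cosets $A_i^0$ of $G_i^0$, $i=1,\dots,p$, with the following properties.*

1. *$|A_i^0\cap A_j^0|=\Gamma_{ij}|A_i^0|$ for all $i,j$.*
2. *Every coset of $G_i^0$ contains a point outside $\bigcup_{j\ne i}A_j^0$.*

**Proof** Choose a positive integer $q$ such that $qJ$ is integral, and put $m_{ij}=\max\{1,qJ_{ij}\}$ for $i\ne j$. Let $1/\varepsilon$ be any positive multiple of $2^{p-1}\prod_{i<j}m_{ij}$. Then

$$
q_i=\frac{q\,\varepsilon^{-2}}{2^{p-2}\prod_{j\ne i}m_{ij}}
$$

is an integer and is at least two.

The group $G^0$ is a product of cyclic groups. We specify each $A_i^0$ by declaring each coordinate to be free or fixed, and $G_i^0$ is the subgroup of its free coordinates.

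- Each pair $\{i,j\}$ has a coordinate in $\mathbb Z_{m_{ij}}$. It is free for $i$ and $j$, and fixed at zero for all other indices.
- Each pair $\{i,j\}$ also has a coordinate in $\mathbb Z_2$. It is fixed for $i$ and $j$, and free for all other indices. The two fixed values agree if and only if $J_{ij}>0$.
- Each $i$ has a private coordinate in $\mathbb Z_{q_i}$. It is free for $i$ and fixed at zero for all other indices.

The order $2^{\binom{p-1}2}q_i\prod_{j\ne i}m_{ij}$ of $G_i^0$ does not depend on $i$. Let $i\ne j$. If $J_{ij}=0$, the two cosets are disjoint. Otherwise they agree on all coordinates fixed for both. Counting the coordinates that are free for $i$ and fixed for $j$ gives

$$
\frac{|A_i^0\cap A_j^0|}{|A_i^0|}=\frac1{2^{p-2}q_i\prod_{l\ne i,j}m_{il}}=\varepsilon^2J_{ij}.
$$

For the second property, take a point whose $i$-th private coordinate is one. □

Fix such an $\varepsilon\le1$, small enough for Lemma 2 and for all row sums of $\varepsilon^2J$ to be at most one.

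To keep the terms on prescribed supports, we need a negative residual outside those supports. Since $X\ge0$, this residual has to be produced by additional terms, which must themselves never move. The following construction provides them.

Let $G=G^0\times\mathbb Z_2^6$, with elements $g=(g^0;a_1,y_1,y_1';a_2,y_2,y_2')$. Define

$$
A_i=\{g: g^0\in A_i^0,\ a_1=a_2=0\},\qquad U=\bigcup_iA_i,
$$

and define $G_i$ from $G_i^0$ in the same way. Both properties of Lemma 3 remain valid. Put $\alpha=|A_i|$, and choose $\pi_i\in A_i$ outside all other $A_j$.

For $j=1,2$, let $\chi_j(g)=0$ if $g^0\in\bigcup_iA_i^0$ and $a_j=0$, and let $\chi_j(g)=1$ otherwise. For each of the four pairs $s=(j,y)$, where $y$ is one of the coordinates $y_j,y_j'$, define

$$
T_s=\{g:\chi_j(g)=1,\ y=1\},\qquad D_s=\{g: g^0=0,\ a_j=0,\ y=0\}.
$$

The subgroup $D_s$ has order $16$, and $T_s$ is a nonempty union of its cosets. Reading bits as the integers $0$ and $1$, put

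$$
\psi=\sum_s1_{T_s},\qquad
\varphi=-1_{G\setminus U}+\sum_{j=1}^2\chi_j\,(1-4y_j-4y_j'+12y_jy_j').
$$

**Lemma 4** *The following statements hold.*

1. *$\varphi=\psi=0$ on $U$. Moreover, $|\varphi|\le9$ and $\varphi+4\psi\ge0$ on $G$.*
2. *The sum of $\varphi$ over any coset of $G_i$ other than $A_i$ is at most $-1$.*
3. *The sum of $\varphi$ over a coset of $D_s$ is nonpositive. It is zero if the coset lies in $T_s$, and it is $-8$ if the coset meets $U$.*

**Proof** The polynomial $1-4y-4y'+12yy'$ takes the values $1,-3,-3,5$ at $(0,0),(0,1),(1,0),(1,1)$. Its mean is zero. Its mean is $1$ when either bit is fixed at one, and $-1$ when either bit is fixed at zero.

The first statement follows from $1_{G\setminus U}=\max\{\chi_1,\chi_2\}$ and

$$
\varphi+4\psi=-\max\{\chi_1,\chi_2\}+\sum_j\chi_j(1+12y_jy_j').
$$

All four $y$-coordinates are free on a coset $Q$ of $G_i$, so the sum of $\varphi$ over $Q$ is $-|Q\setminus U|$. If $Q\ne A_i$, then $Q\setminus U$ is nonempty by Lemma 3. This proves the second statement.

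On a coset of $D_s$, where $s=(j,y)$, both $\chi_j$ and $y$ are constant, and the summand of $\varphi$ with index $3-j$ has mean zero. If $\chi_j=1$, the coset misses $U$, and $\varphi$ has mean $0$ for $y=1$ and $-2$ for $y=0$. If $\chi_j=0$, exactly half of the coset lies outside $U$, so the sum is $-8$. □

We now define $X$. It has $|G|\times|G|$ blocks indexed by $m\in\{0,1,2,3\}$ and $c\in\{0,1,\dots,p+1\}$. Let $\Lambda\ge100$ be an integer. Define matrices $B_1,\dots,B_p$, indexed by $(m,c)$, whose entries are zero except for

$$
\begin{aligned}
&B_i(1,1)=b_i,\qquad B_i(1,2+i)=4\qquad(i<p),\\
&B_1(2,1)=B_1(3,2)=1,\qquad B_1(2,2)=\Lambda,\qquad B_p(3,1)=\varepsilon^2/(8\Lambda).
\end{aligned} \tag{7}
$$

Block $(1,1)$ will carry the computation. The entries equal to $4$ will keep columns nonzero, and block $(2,2)$ is the initially unfitted block.

Put $P=4p\alpha$. Let $P_{00}=P_{22}=0$, and let $P_{mc}=P$ for all other blocks. Define functions on $G$ by

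$$
\sigma_{22}=\Lambda1_{A_1},\qquad
\sigma_{mc}=\alpha\sum_iB_i(m,c)1_{\{\pi_i\}}\quad\text{for }(m,c)\ne(2,2),
$$

and put $\bar x_{mc}=\sigma_{mc}+P_{mc}\varphi$. Every $\sigma_{mc}$ is supported in $U$, and

$$
\sum_{g\in G}\sigma_{mc}(g)\le P_{mc}\qquad\text{for }(m,c)\ne(2,2). \tag{8}
$$

Let $\omega=(2\Lambda,1,\dots,1)$, indexed from zero and of the length required by the context. For $r,g\in G$, set

$$
X_{(m,r),(c,g)}=\bar x_{mc}(g-r)+4P\,\omega(m)\omega(c)\,\psi(g-r). \tag{9}
$$

This matrix is rational, and it is nonnegative by Lemma 4.

The factorization has two kinds of terms. For each $i$ and each coset $Q$ of $G_i$, there is a *main term of type $i$*, with columns

$$
w=\hat w_i\otimes1_{Q-A_i},\qquad h=\hat h_i\otimes1_Q. \tag{10}
$$

Here $\hat w_i\in\mathbb R_+^4$ is a unit vector and $\hat h_i\in\mathbb R_+^{p+2}$. For each $s$ and each coset $Q$ of $D_s$, there is a *background term*, with columns

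$$
w=4P\,\omega\otimes1_{Q-T_s},\qquad h=\omega\otimes1_Q. \tag{11}
$$

The main terms are ordered by type and are followed by the background terms. Initially, (10) and (11) hold exactly. Later, we allow the rescaling $(w,h)\mapsto(\lambda w,h/\lambda)$ with $\lambda>0$.

At position $((m,r),(c,g))$, the terms of type $i$ add up to $\hat w_i(m)\hat h_i(c)1_{A_i}(g-r)$. The background terms add up to the last summand of (9). Hence the residual $E=X-WH^{\mathrm T}$ satisfies

$$
E_{(m,r),(c,g)}\le\bar x_{mc}(g-r),\qquad\text{with equality if }g-r\notin U. \tag{12}
$$

**Lemma 5** *At a point of the form (10), (11), neither update rule changes a background term.*

**Proof** For a coset $Q'$ of $D_s$, put $S_{mc}=\sum_{g\in Q'}\bar x_{mc}(g)$. We claim that

$$
\sum_c\omega(c)S_{mc}\le0\ \text{ for all }m,\qquad \sum_m\omega(m)S_{mc}\le0\ \text{ for all }c, \tag{13}
$$

with equality if $Q'\subseteq T_s$.

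If $Q'$ misses $U$, the claim is immediate from Lemma 4. If $Q'$ meets $U$, then $Q'\not\subseteq T_s$, and (8) and Lemma 4 give $S_{mc}\le0$ for $(m,c)\ne(2,2)$. Moreover, $S_{22}\le16\Lambda$, while $\omega(0)S_{20}=\omega(0)S_{02}=-16\Lambda P$. This proves (13).

Now let $(w,h)$ be given by (11). In the sum defining $(Eh)(m,r)$, the difference $g-r$ runs over a coset of $D_s$, which lies in $T_s$ when $w(m,r)>0$. In the sum defining $(E^{\mathrm T}w)(c,g)$, it runs over a union of such cosets, which equals $T_s$ when $h(c,g)>0$.

By (12) and (13), $Eh\le0$ with equality on the support of $w$, and $E^{\mathrm T}w\le0$ with equality on the support of $h$. These relations are unaffected by rescaling. With $R=E+wh^{\mathrm T}$, they give

$$
[Rh+\delta w]_+=(\|h\|^2+\delta)w,\qquad [R^{\mathrm T}w]_+=\|w\|^2h.
$$

Thus the term is unchanged. □

**Lemma 6** *Consider a point of the form (10), (11) with*

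$$
\hat w_j(2)=\hat h_j(2)=0\qquad\text{for all }j\ne1. \tag{14}
$$

*Under either rule, updating all terms of type $i$ preserves this form and (14), and amounts to*

$$
\begin{aligned}
&Y_i=B_i-\sum_{j\ne i}\Gamma_{ij}\hat w_j\hat h_j^{\mathrm T},\qquad w'=[Y_i\hat h_i+\delta'\hat w_i]_+,\\
&\hat w_i\leftarrow w'/\|w'\|,\qquad \hat h_i\leftarrow[Y_i^{\mathrm T}\hat w_i]_+,
\end{aligned} \tag{15}
$$

*provided that $w'\ne0$. If $w'=0$, a column becomes zero. Here $\delta'=\delta/\alpha$ in the first sweep and $\delta'=\delta/\alpha^2$ afterwards.*

**Proof** Consider the term of type $i$ belonging to $Q$, and let $R$ be its matrix $R_k$. Within block $(m,c)$, the products $Rh$ and $R^{\mathrm T}w$ involve the sums

$$
\sum_{g\in Q}R_{(m,r),(c,g)}\qquad\text{and}\qquad\sum_{r\in Q-A_i}R_{(m,r),(c,g)}. \tag{16}
$$

In each sum, $g-r$ runs over a coset of $G_i$. This coset is $A_i$ exactly when $r\in Q-A_i$ in the first sum, or $g\in Q$ in the second. For the moment, exclude block $(2,2)$ if $i\ne1$.

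Suppose that the coset is $A_i$. The other terms of type $i$ contribute nothing, because their columns $h$ vanish for $g\in Q$. Since $\varphi=0$ on $A_i$, Lemma 3 shows that the sum is

$$
\sum_{g\in A_i}\sigma_{mc}(g)-\sum_{j\ne i}|A_i\cap A_j|\,\hat w_j(m)\hat h_j(c)=\alpha Y_i(m,c).
$$

For any other coset, the sum is at most the corresponding sum of $\bar x_{mc}$. For $(m,c)\ne(2,2)$, this is nonpositive by (8) and Lemma 4. For $(m,c)=(2,2)$ and $i=1$, it is zero.

We next check that the excluded block is never used when $i\ne1$. It does not enter the update of $w$, because $\hat h_i(2)=0$. Row $2$ of $B_i$ is zero, so the new $w$ still vanishes in block row $2$. Hence the block does not enter the update of $h$ either. Column $2$ of $B_i$ is zero, so the new $h$ vanishes in block column $2$. Thus (14) is preserved.

For a term rescaled by $\lambda$, we obtain

$$
[Rh+\delta w]_+=\frac\alpha\lambda\Big[Y_i\hat h_i+\frac{\delta\lambda^2}\alpha\hat w_i\Big]_+\otimes1_{Q-A_i}.
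$$

Initially $\lambda=1$, and after normalization $\lambda^2=1/\alpha$. This gives the formula for $\hat w_i$. The second sum in (16), together with $|Q-A_i|=\alpha$, gives the formula for $\hat h_i$. The result does not depend on $Q$ or on which other terms of type $i$ have already been updated. □

Lemmas 5 and 6 remain valid if the terms of type $p$ are omitted. We use these terms for Theorem 3 and omit them for Theorem 4.

### 4.4 Proofs of Theorems 3 and 4

Let $e_j$ now denote the standard unit vector with index $j$. We choose the initial point (10), (11) with

$$
\hat w_i=e_1,\quad\hat h_i=z_i^{(0)}e_1+4e_{2+i}\quad(i<p),\qquad
\hat w_p=e_3,\quad\hat h_p=B_p(3,1)e_1.
$$

By Lemma 2, this defines an instance family. Let $t^*(\nu)$ be the first sweep of (5) in which $z_1$ becomes positive. It is finite exactly when $\nu\in\mathcal A$.

**Lemma 7** *The following statements hold as long as no column of type $p$ has become zero.*

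1. *No column of a type $i<p$ becomes zero.*
2. *Up to and including sweep $t^*(\nu)$, all $\hat w_i$ and the vector $\hat h_p$ keep their initial values, and $\hat h_i=z_ie_1+4e_{2+i}$ for $i<p$, where $z$ follows (5).*
3. *If $t^*(\nu)<\infty$, then in all sufficiently late sweeps*

$$
\hat w_1(0)=0,\qquad \hat w_1(1)+\hat w_1(3)\le\frac3\Lambda\hat w_1(2). \tag{17}
$$

**Proof** Since $Y_i\le B_i$, the vectors $\hat w_i$ and $\hat h_i$ vanish on the zero rows and columns of $B_i$. In particular, $Y_i(1,2+i)=4$ for $i<p$, and $Y_1$ agrees with $B_1$ in row $2$ and column $2$.

We also have $\hat h_1(1)\le3$ and $\hat h_i(1)\le2$ for $i>1$. As the row sums of $\varepsilon^2J$ are at most one, all entries in column $1$ of every $Y_i$ are at least $-3$.

Let $1<i<p$, and suppose that $\hat w_i=e_1$ and $\hat h_i=z_ie_1+4e_{2+i}$. In (15),

$$
w'(1)\ge16+Y_i(1,1)z_i\ge10,
$$

and the other entries of $w'$ are zero. Thus $\hat w_i$ remains $e_1$, and $\hat h_i$ keeps its form with $z_i\leftarrow[Y_i(1,1)]_+$. The same holds for $i=1$ if $\hat w_1=e_1$ and $z_1=0$ before the update. While all $\hat w_i$ have their initial values, this update of $z_i$ is exactly (5). During that time $Y_p(3,1)=B_p(3,1)>0$, so type $p$ does not change. This proves the second statement.

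Suppose that $t^*(\nu)<\infty$. At the end of that sweep, $\hat h_1(1)>0$. Since $Y_1(2,1)=1$, the next sweep makes $\hat w_1(2)>0$. After each update,

$$
\hat h_1(2)=\Lambda\hat w_1(2)+\hat w_1(3),\qquad \hat h_1\le B_1^{\mathrm T}\hat w_1. \tag{18}
$$

Consequently, the next vector $w'$ of type $1$ satisfies $w'\le B_1B_1^{\mathrm T}\hat w_1+\delta'\hat w_1$. Using (7), (18) and $b_1\le2$, we obtain

$$
\begin{aligned}
w'(2)&\ge(\Lambda^2+\delta')\hat w_1(2),\\
w'(1)+w'(3)&\le(20+\delta')\big(\hat w_1(1)+\hat w_1(3)\big)+(\Lambda+2)\hat w_1(2).
\end{aligned}
$$

Hence $\hat w_1(2)$ and $\hat h_1(2)$ stay positive, which completes the proof of the first statement. The ratio $\rho=(\hat w_1(1)+\hat w_1(3))/\hat w_1(2)$ satisfies

$$
\rho_{\mathrm{new}}\le\frac{(20+\delta')\rho+\Lambda+2}{\Lambda^2+\delta'}.
$$

Since $\delta'$ is constant after the first sweep, $\limsup\rho\le(\Lambda+2)/(\Lambda^2-20)<3/\Lambda$. This proves (17). □

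**Proof of Theorem 3** Include the terms of type $p$, and use the original rule, so that $\delta'=0$. If $\nu\notin\mathcal A$, Lemmas 5 and 7 show that the norms of all terms stay above a positive constant.

Let $\nu\in\mathcal A$, and suppose that there is no breakdown. By (17) and $\Lambda\ge100$, eventually $\hat w_1(2)\ge0.99$ and $\hat w_1(1)+\hat w_1(3)\le0.03$. From then on,

$$
\hat h_1(1)\ge0.99-3\cdot0.03>\tfrac12.
$$

The next vector $w'$ of type $1$ satisfies

$$
w'(3)\ge\hat h_1(2)-3\hat h_1(1)\ge0.99\Lambda-9\ge\Lambda/2,\qquad \|w'\|\le\|B_1\|_{\mathrm F}^2\le2\Lambda^2.
$$

After this update, $\hat w_1(3)\hat h_1(1)\ge1/(8\Lambda)$. Therefore

$$
Y_p(3,1)=\frac{\varepsilon^2}{8\Lambda}-\varepsilon^2\hat w_1(3)\hat h_1(1)\le0.
$$

All other entries of $Y_p$ are nonpositive as well. The next update of type $p$ thus produces a zero column, a contradiction. □

**Proof of Theorem 4** Omit the terms of type $p$. The first statement follows from Lemmas 5 and 7. For the third, take an entry $(2,r)$ of $w_1$ with $r\in Q-A_1$, where $Q$ is the coset of the first term. After normalization, this entry is $\hat w_1(2)/\sqrt\alpha$, and Lemma 7 applies.

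It remains to estimate $f$. At the end of a sweep, the residual at position $((m,r),(c,g))$ is the value at $g-r$ of

$$
\sigma_{mc}+P_{mc}\varphi-\sum_{i<p}\hat w_i(m)\hat h_i(c)1_{A_i}. \tag{19}
$$

In block $(2,2)$ this function is $(\Lambda-\hat w_1(2)\hat h_1(2))1_{A_1}$. By Lemma 7,

$$
f^{(t)}\ge\Lambda^2/2\qquad\text{for all }t\le t^*(\nu). \tag{20}
$$

If $\nu\in\mathcal A$, then (17) holds eventually. It implies $\hat w_1(2)^2\ge1-9/\Lambda^2$, so (18) gives

$$
|\Lambda-\hat w_1(2)\hat h_1(2)|\le1.
$$

For $m\ne2$, it also gives $\hat w_1(m)\hat h_1(2)\le3(\Lambda+1)/\Lambda\le4$. Every entry $\hat h_i(c)$ other than $\hat h_1(2)$ is at most $4$. By (8), (19) and Lemma 4, every residual entry then has absolute value at most $P+9P+4p\le11P$. Hence

$$
f^{(\infty)}\le F:=\tfrac12MN(11P)^2.
$$

The numbers $M=4|G|$, $N=(p+2)|G|$ and $P$ do not depend on $\Lambda$. Choose $\Lambda$ so that $\Lambda^2/2\ge\gamma F$. For $\nu\notin\mathcal A$, (20) then gives $f^{(\infty)}\ge\gamma F$. □

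## 5 Stopping conditions

Sano et al. [14, Theorems 6 and 7] proved that the normalized rule meets each of two stopping conditions after finitely many sweeps, for any positive tolerances. One relaxes the KKT conditions, and the other bounds a projected gradient norm. These conditions certify approximate stationarity. We now show that no computable condition that always terminates can also certify that little improvement remains.

**Theorem 5** *For every $\gamma>1$, there are an instance family and a rational $F>0$ with the following property under either rule. For every computable function $T:\mathbb Z_+\to\mathbb Z_+$, infinitely many runs $\nu$ satisfy*

$$
f^{(T(\nu))}\ge\gamma F\qquad\text{and}\qquad f^{(\infty)}\le F.
$$

**Proof** Use the family constructed for Theorem 4, with an undecidable set $\mathcal A$. Suppose that $t^*(\nu)<T(\nu)$ for all but finitely many $\nu\in\mathcal A$. Then performing $T(\nu)$ sweeps of (5) in rational arithmetic decides membership in $\mathcal A$, apart from finitely many exceptions. This is impossible. Hence $T(\nu)\le t^*(\nu)<\infty$ for infinitely many $\nu$, and (20) and Theorem 4 apply to these runs. □

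For rational $\delta$, the iterates of these runs have algebraic entries, so the stopping conditions of [14] can be evaluated exactly for rational tolerances. The stopping time is therefore computable, even if the tolerances are chosen by an arbitrary algorithm that reads the input. By Theorem 5, every such choice stops infinitely many runs at an objective value at least $\gamma$ times the limiting one.

**Corollary 1** *For the family in Theorem 5, there is no computable rational-valued function $r(\nu,t)$ that tends to zero as $t\to\infty$ for each $\nu$ and satisfies $f^{(t)}-f^{(\infty)}\le r(\nu,t)$ for all $\nu$ and $t$.*

**Proof** Suppose that $r$ exists. Fix a positive rational $\eta<(\gamma-1)F$, and let $T(\nu)$ be the first $t$ with $r(\nu,t)\le\eta$. Then $T$ is computable and $f^{(T(\nu))}-f^{(\infty)}<(\gamma-1)F$ for all $\nu$. This contradicts Theorem 5. □

In particular, in any bound $f^{(t)}-f^{(\infty)}\le Ct^{-a}$ that holds for all inputs, the constants $C$ and $a>0$ cannot both be computed from the input.

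## 6 Applicability to variants of HALS algorithm

No column vanishes in the runs of Theorem 4. Hence Theorems 4 and 5 hold for every variant of (2) or (3) that intervenes only when a column becomes zero, whether it discards the term or restarts it. By transposition, the results also hold when the roles of $W$ and $H$ are exchanged.

The results for the original rule extend to the HALS algorithm for nonnegative tensor factorization of any order, when it updates one rank-one term at a time. Regard $X$ as an $M\times N\times1\times\dots\times1$ tensor. After the exact update of $h_k$, the scale of the $k$-th term is already optimal, so the additional scalar updates change nothing.

Lemma 2 has a consequence outside NMF. Under cyclic coordinate descent with nonnegativity constraints, it is undecidable whether a given variable ever becomes positive. This holds for a fixed strictly convex quadratic function whose Hessian is arbitrarily close to the identity.

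Our proof needs each update of $w_k$ to be followed immediately by an exact nonnegative update of $h_k$. It therefore does not cover the ordering of [3], which updates all of $W$ before $H$. Nor does it cover the rule with a positive lower bound [4] or the rule with proximal terms in both factors [7].

## 7 Conclusions

We have shown that the HALS algorithm on a fixed nonnegative matrix can carry out arbitrary computations. The inputs on which its original rule is well defined have no decidable description. For both the original rule and the globally convergent normalized rule, the limiting error, the limiting zero pattern and the rate of convergence are not computable.

These are worst-case results in exact arithmetic. The matrices are very large and highly symmetric, and we make no claim about generic data or floating-point computation. We leave open the smallest inner dimension at which undecidability occurs, and the variants not covered in Sect. 6.
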